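\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\ii}{\mathfrak{i}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ad}{\operatorname{ad}}

\title{Classification of the dynamics that can be estimated optimally\\ by neural jump ODEs of fixed dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

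\begin{document}
\maketitle

\begin{abstract}
A Neural Jump ODE forecasts an irregularly and incompletely observed process from a finite-dimensional state. This paper determines the processes for which a state of fixed dimension is enough. We consider any stationary, ergodic, stochastically continuous signal with finite moments, observed in Gaussian noise. No Markov property or model for the dynamics is assumed. We prove that the optimal forecast can be computed, or merely approximated locally uniformly, from a continuous statistic of fixed dimension if and only if the coordinates of the signal split into two independent groups. The first is a Gaussian process with rational spectral density plus an independent random trigonometric polynomial. The second takes finitely many values and has finite rank, as a function of a finite Markov chain does. In this sense, the filters of Kalman and Wonham are the only finite-dimensional filters for irregular observations. For every other signal, each fixed dimension leaves an error that no increase in network size removes.
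\end{abstract}

\section{Introduction}\label{sec:intro}

An online forecasting method has to summarise a growing list of observations. Recurrent models do this with a state of fixed dimension. In the Neural Jump ODE (NJ-ODE) of Herrera, Krach and Teichmann \cite{HKT}, the state follows a differential equation until an observation arrives, and then it jumps. One model therefore covers all configurations of observation times.

Krach, N\"ubel and Teichmann \cite{KNT} showed that a path-dependent version of this model, the PD-NJ-ODE, converges to the conditional expectation for a large class of non-Markovian processes with incomplete observations. They also applied it to stochastic filtering. Their proof stores the past in a truncated signature whose level tends to infinity, so the dimension of the state is unbounded. This leaves a basic question about the architecture open:
\begin{center}
\emph{Which processes can be forecast optimally from a state of fixed dimension?}
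\end{center}
Two families have been known since the 1960s. Linear Gaussian systems have the Kalman filter \cite{Kalman}, and finite Markov chains have the Wonham filter \cite{Wonham}. For discrete observations, both filters are jump ODEs.

We prove that, for stationary ergodic signals in Gaussian noise, there is essentially nothing else (Theorem~\ref{thm:main}). One may add a seasonal component to the Gaussian signal, allow signed rates in the Wonham recursion, and run the two filters side by side on independent coordinates. The signal is not assumed to be Markovian. It may, for instance, be a nonlinear function of a hidden process of any dimension, with jumps or long memory. The state is only required to depend continuously on the observed values.

The proof relies on the freedom in the observation framework of \cite{KNT}. An observation $y$ of a coordinate $x$ multiplies the conditional law by $\exp(yx-x^2/2)$. Since one coordinate may be observed arbitrarily often in a short time, the operators $x$ and $x^2$ and the passage of time can be varied separately. We obtain an irreducible Lie algebra of operators that contains each $x$ together with its square. Bounded memory then forces a dichotomy. Either the time translates of $x$ generate a finite-dimensional algebra, or their commutators are scalars. The first case is Wonham's. In the second, the moments obey the Gaussian pairing rule up to a seasonal part, which is Kalman's case.

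\subsection{Related work}

The convergence theory of \cite{HKT,KNT} has been extended to noisy observations \cite{AHKT}, input-output systems \cite{HKST} and function-valued processes \cite{KLT}; see \cite{ST} for a recent use in filtering. We work with the additive noise of \cite{AHKT}, taken to be Gaussian. These works prove that sufficiently large models succeed, whereas we characterise when a fixed dimension does.

The closest earlier work is the theory of estimation algebras of Brockett and Clark \cite{BC} and Mitter \cite{Mitter}. It concerns continuously observed diffusions and the Lie algebra generated by the coefficients of the Zakai equation. Brockett \cite{Brockett} posed the problem of classifying the finite-dimensional algebras of this kind. Yau and his collaborators solved it in the case of maximal rank, for diffusions with identity diffusion matrix \cite{YH}. Non-existence of finite-dimensional filters was proved for the cubic sensor \cite{HMS} and for further classes of diffusions \cite{CMM}. Nonlinear examples were found by Bene\v{s} \cite{Benes} and, for discrete observations, by Daum \cite{Daum}. Makowski \cite{Makowski} treated linear systems with non-Gaussian initial conditions. For hidden Markov models in discrete time, finite-dimensional filters force exponential families under regularity assumptions \cite{Sawitzki,FR}.

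The idea of studying a filter through a Lie algebra comes from this literature. Here the algebra is constructed from the moments of the signal. It is not assumed to be finite-dimensional, and there is no maximal rank condition. We are not aware of an earlier necessary and sufficient condition that applies without a model for the signal. Our theorem concerns irregular discrete observations and does not settle Brockett's problem for continuous ones.

We also borrow several tools. Lemma~\ref{lem:rank} combines Tweedie's formula \cite{Efron} with the Borsuk--Ulam argument for nonlinear widths \cite{DHM}. Lemma~\ref{lem:rep} produces the structure of a polynomial process \cite{CKT} in reversed time. Lemma~\ref{lem:lie} is a version of the Lie rank argument of realisation theory \cite{Fliess}, and Lemma~\ref{lem:matrix} follows the usual analysis of a representation restricted to an ideal \cite{Blattner}. Processes of finite rank go back to Heller \cite{Heller}. A rigidity theorem of similar flavour for interest rate models is due to Filipovi\'c and Teichmann \cite{FT}.

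\subsection{Outline of the work}

Section~\ref{sec:setting} describes the signal and its observations. Section~\ref{sec:models} recalls the model and defines finite memory and the class of processes that appears in the answer. The classification is stated and proved in Section~\ref{sec:class}. Section~\ref{sec:examples} applies it to standard processes and discusses the assumptions.

\section{Problem setting}\label{sec:setting}

\subsection{Stochastic process, observation times and observation masks}

Let $X=(X_t)_{t\in\R}$ be an $\R^{d_X}$-valued process with coordinates $X_{t,j}$. We realise it on its canonical space, with shifts $\vartheta_s$ satisfying $X_t\circ\vartheta_s=X_{t+s}$.

\begin{assumption}\label{ass:1}
$X$ is stationary and ergodic.
\end{assumption}
\begin{assumption}\label{ass:2}
$X$ is continuous in probability and $X_0$ has finite moments of all orders.
\end{assumption}

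These assumptions imply that $t\mapsto X_t$ is continuous in $L^q$ for every $q<\infty$.

An \emph{observation pattern} is a finite sequence $p=(t_i,M_i)_{1\le i\le n}$ of times $0<t_1<\dots<t_n$ and non-zero masks $M_i\in\{0,1\}^{d_X}$. All patterns are allowed. The observations are
\[
O_{i,j}=X_{t_i,j}+\epsilon_{i,j}\qquad\text{for } M_{i,j}=1,
\]
where the $\epsilon_{i,j}$ are independent standard normal variables, independent of $X$. Other positive noise levels $\sigma_j$ are covered by rescaling the coordinates. Random patterns that are independent of the signal and the noise are covered by conditioning on them. We write $|p|$ for the number of observed scalars.

\subsection{Optimal forecast}

Let $\ell(y,x):=\exp(yx-x^2/2)$. Given observed values $y\in\R^{|p|}$, the $L^2$-optimal forecast at time $t\ge t_n$ is
\begin{equation}\label{eq:forecast}
\hat X_t(p,y)=\frac{\E[X_t\,e_y]}{\E[e_y]},\qquad e_y:=\prod_{M_{i,j}=1}\ell(y_{i,j},X_{t_i,j}).
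\end{equation}
A \emph{forecaster} is any map $(t,p,y)\mapsto Y_t(p,y)\in\R^{d_X}$ on the same domain. We say that a sequence of forecasters \emph{converges} to $\hat X$ if, for each pattern $p$, it does so uniformly on compact sets of $(t,y)$. No uniformity in $p$ is required.

\section{Jump ODEs and finite memory}\label{sec:models}

\subsection{Recall: neural jump ODE}

A \emph{jump ODE} has a state $H_t\in\R^{d_H}$ with a fixed initial value, and is given by
\begin{equation}\label{eq:jode}
\dot H_t=f(H_t)\ \text{ between observations},\qquad H_{t_i}=\rho(H_{t_i-},M_i,M_i\odot O_i),\qquad Y_t=g(H_t).
\end{equation}
Here $\odot$ is the coordinate-wise product. The coefficients need only be defined on open sets containing all arguments that occur.

In the PD-NJ-ODE \cite{KNT}, the maps $f,\rho,g$ are neural networks with Lipschitz activations, from a class that is dense for locally uniform convergence. The networks $f$ and $\rho$ have further inputs. These are the time, statistics of the observation times, the running maximum of the interpolated observation path, and the signature of that path truncated at a level $m\ge1$. We include the current observation and mask among the inputs of $\rho$, as the implementation in \cite{KNT} does, and we start the interpolated path at $0$.

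\subsection{Forecasters with finite memory}

\begin{definition}\label{def:memory}
A forecaster has \emph{memory $d$} if for every pattern $p$ there is a continuous map $H_p:\R^{|p|}\to\R^d$ with the following property. Whenever $H_p(y)=H_p(\tilde y)$,
\[
Y_t\big(pp',(y,y')\big)=Y_t\big(pp',(\tilde y,y')\big)
\]
for every continuation $pp'$ of $p$, all further values $y'$ and all admissible $t$.
\end{definition}

Such a forecaster may remember all times and masks at no cost, and its output may be an arbitrary function of what it remembers. A PD-NJ-ODE whose truncated signature has $s_m$ entries has memory $d_H+s_m+1$. Indeed, the latent state, the signature and the running maximum are continuous in $y$. By Chen's identity, they can be updated from their current values, the pattern and the new observation.

\subsection{Kalman--Wonham processes}

\begin{definition}\label{def:finite rank}
A stationary process $X'$ with values in a finite set $E$ has \emph{finite rank} if there are real $N\times N$ matrices $Q$ and $(\Pi_z)_{z\in E}$ and vectors $\lambda,\pi\in\R^N$, with $\sum_z\Pi_z=\mathrm{id}$ and $Q\pi=0$, such that for all $t_1\le\dots\le t_n$
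\begin{equation}\label{eq:finite rank}
\mathbb P(X'_{t_1}=z_1,\dots,X'_{t_n}=z_n)=\lambda^\top\Pi_{z_n}e^{(t_n-t_{n-1})Q}\,\Pi_{z_{n-1}}\cdots e^{(t_2-t_1)Q}\,\Pi_{z_1}\pi .
\end{equation}
\end{definition}

Every function of a stationary Markov chain with finitely many states has finite rank. The definition drops the sign conditions on the generator.

\begin{definition}\label{def:KW}
$X$ is a \emph{Kalman--Wonham process} if its coordinates can be partitioned into two sets $G$ and $D$, possibly empty, such that in law
\[
(X^G,X^D)=(Z+U,\,X'),
\]
where $Z,U,X'$ are independent and of the following form.
\begin{enumerate}
\item $Z_t=CS_t$ for a matrix $C$ and a stationary Ornstein--Uhlenbeck process $dS_t=AS_t\,dt+B\,dW_t$ in some $\R^r$, where all eigenvalues of $A$ have negative real part.
\item $U_t=C'\eta_t$ for a matrix $C'$ and a bounded stationary process $\eta_t=e^{t\Omega}\eta_0$ in some $\R^{r'}$, where $\Omega$ is skew-symmetric.
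\item $X'$ takes finitely many values and has finite rank.
\end{enumerate}
\end{definition}

The seasonal component $U$ is a trigonometric polynomial with fixed frequencies and random coefficients. It includes the mean, and it is constant if $X$ is mixing.

\section{Classification}\label{sec:class}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, the following are equivalent.
\begin{enumerate}
\item[(i)] $X$ is a Kalman--Wonham process.
\item[(ii)] $\hat X$ is the output of a jump ODE with real-analytic coefficients.
\item[(iii)] Some sequence of PD-NJ-ODEs with fixed $d_H$ and fixed $m$ converges to $\hat X$.
\item[(iv)] For some $d$, a sequence of forecasters with memory $d$ converges to $\hat X$.
\end{enumerate}
If these conditions fail, then for every $d$ there are $\varepsilon>0$, finitely many patterns and a compact set of values for each of them, such that every forecaster with memory $d$ has an error of at least $\varepsilon$ on one of these inputs.
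\end{theorem}

The main work is the implication from (iv) to (i). We first turn (iv) into a rank condition, then translate that condition into algebra, and finally solve the algebraic problem. The proof is completed in Section~\ref{sec:proof}.

\subsection{From finite memory to a rank condition}

From now on we use patterns in which a single coordinate $j_i$ is observed at time $t_i$. We write $\xi_i:=X_{t_i,j_i}$ and $\xi_0:=1$. A \emph{test variable} for such a pattern is a bounded continuous function of $(X_{s_1,k_1},\dots,X_{s_r,k_r})$, for some $t_n<s_1<\dots<s_r$ and some coordinates $k_1,\dots,k_r$. We say that $X$ satisfies the \emph{rank condition} $\mathrm R(d)$ if
\[
\operatorname{rank}\big(\E[\xi_i\,e_y\,f_l]\big)_{0\le i\le n,\;l}\le d+1
\]
for every such pattern, every $y\in\R^n$ and every finite family $(f_l)$ of test variables.

\begin{lemma}\label{lem:rank}
Let $X$ be any integrable process. If $\mathrm R(d)$ fails, then the error bound in the last sentence of Theorem~\ref{thm:main} holds for this $d$.
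\end{lemma}

\begin{proof}
Fix a pattern $p$ and $y\in\R^n$. For a continuation $p'=(s_l,k_l)_{l\le r}$ with values $y'$, put
\[
K_r(y,y'):=\E\Big[e_y\prod_{l\le r}\ell(y'_l,X_{s_l,k_l})\Big].
\]
By \eqref{eq:forecast}, for $r\ge1$,
\begin{equation}\label{eq:tweedie}
\partial_{y'_r}\log K_r(y,y')=\hat X_{s_r,k_r}\big(pp',(y,y')\big).
\end{equation}
Consider the gradients in $y$ of all the functions \eqref{eq:tweedie}, as $p'$ and $y'$ vary.

Suppose that $d+1$ of these gradients are linearly independent at $y$. The corresponding $d+1$ functions form a map $\Phi$ that is injective on a small closed ball around $y$ in a $(d+1)$-dimensional affine subspace. By compactness, there is $\varepsilon>0$ such that the values of $\Phi$ at antipodal points of the boundary sphere differ by at least $2\varepsilon$ in the maximum norm. For any forecaster with memory $d$, the Borsuk--Ulam theorem gives two antipodal points with the same value of $H_p$. The forecaster treats them identically, so it has an error of at least $\varepsilon$ at one of them. This is the asserted bound.

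It remains to show that $\mathrm R(d)$ holds if this never happens. In that case the gradients at $y$ are orthogonal to a subspace $\mathcal N\subseteq\R^n$ of codimension at most $d$. Let $c\in\mathcal N$ and let $\partial_c$ be the derivative in $y$ in direction $c$. By \eqref{eq:tweedie}, $\alpha:=\partial_c\log K_r$ does not depend on $y'_r$. Integrate the identity $\partial_cK_r=\alpha K_r$ in $y_r'$ against the standard normal law. Since $\ell(\cdot,x)$ integrates to $1$, this gives $\partial_cK_{r-1}=\alpha K_{r-1}$. By induction, $\alpha=c_0:=\partial_c\log K_0$. Hence
\[
\E\Big[\Big(\sum_{i=1}^nc_i\xi_i-c_0\Big)e_y\prod_{l\le r}\ell(y'_l,X_{s_l,k_l})\Big]=0\qquad\text{for all }p',y'.
\]
The variable in front of the product is bounded. A finite signed measure whose convolution with a Gaussian density vanishes is zero. The product can therefore be replaced by any test variable. This gives at least $n-d$ independent linear relations among the $n+1$ rows in $\mathrm R(d)$.
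\end{proof}

Until the end of Section~\ref{sec:algebra}, we assume Assumptions~\ref{ass:1} and~\ref{ass:2} and $\mathrm R(d)$. Let $\mathcal P_-$ and $\mathcal P_+$ be the algebras of complex polynomials in the variables $X_{t,j}$ with $t\le0$ and $t\ge0$, respectively. The next lemma frees the coefficient of the quadratic term in the likelihood.

\begin{lemma}\label{lem:free}
Let $\xi_i=X_{t_i,j_i}$ for arbitrary times $t_1,\dots,t_n\le0$, not necessarily distinct. For finitely many $f_l\in\mathcal P_+$, put
\[
k(a,b):=\Big(\E\Big[\exp\Big(\sum_{i=1}^n(a_i\xi_i-b_i\xi_i^2)\Big)f_l\Big]\Big)_l .
\]
Then $k$ is smooth on $(\im\R)^n\times[0,\infty)^n$. At every point of this set and for every $\nu\ge0$, the vectors $\partial_a^\alpha k$ with $|\alpha|\le\nu$ span a space of dimension at most $\binom{\nu+d}{d}$.
\end{lemma}

\begin{proof}
Smoothness follows from Assumption~\ref{ass:2} by dominated convergence. Moreover, $k$ is holomorphic for $a\in\CC^n$ and $\operatorname{Re}b_i>0$. We may assume that the $f_l$ are monomials and that $f_0=1$.

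By truncation, $\mathrm R(d)$ extends to monomial test variables. By stationarity and $L^q$-continuity, it extends to past times $\le0$ and future times $\ge0$, with repetitions allowed. Repeat the $i$th observation $n_i\ge1$ times, with values that sum to $a_i$. We find that all $(d+2)$-minors of $(k,\partial_{a_1}k,\dots,\partial_{a_n}k)$ vanish for real $a$ and $b_i=n_i/2$.

For fixed real $a$, these minors are bounded and holomorphic on $\{\operatorname{Re}b_i>1/4\text{ for all }i\}$. A bounded holomorphic function on this half-plane that vanishes at $1/2,1,3/2,\dots$ is zero, because these points violate the Blaschke condition. Applying this to one $b_i$ at a time shows that the minors vanish for all real $a$ and all $b\in(0,\infty)^n$.

Fix such a $b$. The map $a\mapsto k/k_0$ on $\R^n$ has rank at most $d$. By the constant rank theorem, on some open set we can write $k=k_0\cdot(\Psi\circ s)$ with $\Psi$ and $s$ smooth and $s$ having at most $d$ components. There, the derivatives of $k$ of order at most $\nu$ lie in the span of those of $\Psi$, of which there are at most $\binom{\nu+d}{d}$. This bound is again the vanishing of minors. It extends to all $a\in\CC^n$ by analyticity, and then to imaginary $a$ and $b\in[0,\infty)^n$ by continuity.
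\end{proof}

\subsection{The Lie algebra of the signal}

For $P\in\mathcal P_-$, let $[P]$ be the linear functional $f\mapsto\E[Pf]$ on $\mathcal P_+$. Let $V$ be the space of all these functionals, and let $V_\nu$ be the subspace obtained from polynomials of degree at most $\nu$. Put $v:=[1]$ and $v^*(w):=w(1)$ for $w\in V$. Define
\[
x_j[P]:=[X_{0,j}P],\qquad T_t[P]:=[P\circ\vartheta_{-t}]\quad(t\ge0).
\]
These operators are well defined, since $\mathcal P_+$ is stable under multiplication by $X_{0,j}$ and under $f\mapsto f\circ\vartheta_t$.

\begin{lemma}\label{lem:rep}
Each $V_\nu$ is finite-dimensional. There is an operator $L$ on $V$ that preserves each $V_\nu$, with $T_t=e^{tL}$, $Lv=0$ and $v^*L=0$. With $x_j(t):=e^{-tL}x_je^{tL}$ for $t\in\R$,
\begin{equation}\label{eq:moments}
\E[X_{t_1,j_1}\cdots X_{t_n,j_n}]=v^*\big(x_{j_n}(t_n)\cdots x_{j_1}(t_1)\,v\big)\qquad\text{for }t_1\le\dots\le t_n.
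\end{equation}
The only subspaces of $V$ that are stable under $L$ and all $x_j$ are $0$ and $V$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:free} at $a=b=0$ gives $\dim V_\nu\le\binom{\nu+d}{d}$. On $V_\nu$, the operators $T_t$ form a continuous semigroup, which defines $L$. Stationarity gives $T_tv=v$ and $v^*T_t=v^*$. Directly from the definitions, for $w\in V$ and $0\le s_1\le\dots\le s_n$,
\begin{equation}\label{eq:evaluation}
w(X_{s_1,j_1}\cdots X_{s_n,j_n})=v^*\big(x_{j_n}T_{s_n-s_{n-1}}\cdots x_{j_1}T_{s_1}w\big).
\end{equation}
Taking $w=v$ and using stationarity gives \eqref{eq:moments}.

Let $W\ne0$ be a stable subspace. It is stable under $T_t$, so by \eqref{eq:evaluation} it contains some $w$ with $v^*(w)\neq0$. By the mean ergodic theorem, $\frac1s\int_0^sT_tw\,dt\to v^*(w)v$ as $s\to\infty$. This limit is taken in a finite-dimensional space $W\cap V_\nu$, so $v\in W$. The class of every monomial is obtained from $v$ by applying operators $x_j$ and $T_t$. Hence $W=V$.
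\end{proof}

Let $\fg$ be the complex Lie algebra of operators on $V$ generated by
\[
1,\qquad L,\qquad x_j,\qquad x_j^2\qquad(1\le j\le d_X).
\]
Let $\ii_j$ be the ideal of $\fg$ generated by $x_j$, and put $\ii:=\CC1+\sum_j\ii_j$. These algebras are not yet known to be finite-dimensional, but we have the following bound.

\begin{lemma}\label{lem:lie}
$\dim(\ii v)\le d+1$.
\end{lemma}

\begin{proof}
A \emph{word} is a formal product $g=e^{\theta_NB_N}\cdots e^{\theta_1B_1}$, where the $\theta_i$ are distinct indeterminates and each $B_i$ is one of the operators $L,x_j,x_j^2$. It is an invertible $\CC[[\theta]]$-linear map of $V[[\theta]]$. Its \emph{tangent vectors} are $gv$ and the derivatives $\partial_{\theta_i}gv$ for which $B_i$ is one of the $x_j$. Finitely many elements of $V[[\theta]]$ are linearly dependent over $\CC[[\theta]]$ exactly when all maximal minors of their values on $\mathcal P_+$ vanish. In particular, adjoining indeterminates does not affect dependence.

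We claim that any $d+2$ tangent vectors of a word are dependent. First replace the indeterminates in the factors $e^{\theta_iL}$ by non-negative numbers, which play the role of time gaps. Then $(gv)(f_l)$ is the Taylor series at $0$ of the function $k_l$ of Lemma~\ref{lem:free}, where each $a_i$ and each $-b_i$ is an indeterminate or zero. By that lemma with $\nu=1$, every Taylor coefficient of a $(d+2)$-minor vanishes. Each coefficient is an entire function of the gaps, because $L$ preserves the finite-dimensional spaces $V_\nu$. It therefore also vanishes as a power series in the gaps. This proves the claim.

Choose a word $g$ with the largest possible number $r\le d+1$ of independent tangent vectors $w_1,\dots,w_r$. Let $h$ be any word in new indeterminates, and let $s$ be one more indeterminate. Among the tangent vectors of $e^{sx_j}hg$ are
\[
e^{sx_j}hw_1,\ \dots,\ e^{sx_j}hw_r,\ e^{sx_j}x_jhgv .
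\]
They are dependent by the maximality of $r$. Hence so are $w_1,\dots,w_r,(h^{-1}x_jh)gv$. The minors expressing this are linear in the last vector, and the $w_i$ do not involve the indeterminates of $h$. We may therefore replace $h^{-1}x_jh$ by any linear combination of its coefficients. As $h$ varies, these coefficients span $\ii_j$, since they include, up to sign, all iterated brackets of generators with $x_j$.

It follows that, for every $a\in\ii$, the vector $agv$ lies in the span of $w_1,\dots,w_r$ over the fraction field of $\CC[[\theta]]$. All $(r+1)$-minors of the family $(agv)_{a\in\ii}$ vanish. Setting $\theta=0$ gives $\dim(\ii v)\le r$.
\end{proof}

\subsection{The algebraic dichotomy}\label{sec:algebra}

For $\fa\subseteq\fg$, let $\langle\fa\rangle$ be the unital associative algebra of operators generated by $\fa$. Put $\fc_j:=[\ii_j,\ii_j]$, which is an ideal of $\fg$. Each step below uses $x_j^2\in\fg$ through the identity
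\begin{equation}\label{eq:square}
[x^2,a]=x[x,a]+[x,a]x .
\end{equation}

\begin{lemma}\label{lem:symbol}
The space $\langle\fc_j\rangle v$ is finite-dimensional for every $j$.
\end{lemma}

\begin{proof}
Let $W_n$ be the span of the vectors $a_1\cdots a_kv$ with $0\le k\le n$ and $a_i\in\ii_j$, and put $W_{-1}:=0$. Each $a\in\ii_j$ induces a map of degree one on
\[
R:=\bigoplus_{n\ge0}R_n,\qquad R_n:=W_n/W_{n-1}.
\]
These maps commute, because $\ii_j$ is a Lie algebra. So $R$ is a cyclic module over the symmetric algebra of $\ii_j$, and hence a commutative graded algebra generated by $R_1$. The operator $a$ acts on it as multiplication by the class $\bar a\in R_1$ of $av$. By Lemma~\ref{lem:lie}, $R_1$ is finite-dimensional. Thus $R$ is Noetherian and every $W_n$ is finite-dimensional.

Let $h$ be a word and put $y:=h^{-1}x_jh\in\ii_j[[\theta]]$. Then $y^2=h^{-1}x_j^2h$ has coefficients in $\fg$. For $a\in\ii_j$, put $c:=[y,a]$. By \eqref{eq:square}, $yc+cy$ has coefficients in $\ii_j$, so it maps $v$ into $W_1[[\theta]]$. Therefore
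\begin{equation}\label{eq:zero product}
\bar y\,\bar c=0\qquad\text{in }R[[\theta]].
\end{equation}
By concatenating words, we can arrange that the coefficients of $\bar y$ span $R_1$ and that any prescribed element of $\ii_j$ is a linear combination of coefficients of $y$.

Take a primary decomposition $0=\bigcap_l\mathfrak q_l$ in $R$, and let $\mathfrak p_l$ be the radical of $\mathfrak q_l$. Suppose first that $R_1\not\subseteq\mathfrak p_l$. The ring $R/\mathfrak q_l$ embeds in its localisation $R'$ at $\mathfrak p_l$. This is an Artinian local ring; let $\mathfrak m$ be its maximal ideal and $\kappa$ its residue field. The image of $\bar y$ in the integral domain $\kappa[[\theta]]$ is non-zero. Multiplication by $\bar y$ is therefore injective on each $(\mathfrak m^i/\mathfrak m^{i+1})[[\theta]]$, and hence on $R'[[\theta]]$. By \eqref{eq:zero product}, all coefficients of $\bar c$ lie in $\mathfrak q_l$. Varying $h$ and $a$ shows that $\bar b\in\mathfrak q_l$ for every $b\in\fc_j$.

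If instead $R_1\subseteq\mathfrak p_l$, then $\mathfrak q_l\supseteq R_{N+1}$ for all large $N$. For such $N$ and every $b\in\fc_j$, the space $\bar bR_N$ thus lies in all the $\mathfrak q_l$ and is zero. This means that $\fc_jW_N\subseteq W_N$. Hence $\langle\fc_j\rangle v\subseteq W_N$.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $\fa$ be an ideal of $\fg$ such that $\langle\fa\rangle v$ is finite-dimensional. Then $\langle\fa\rangle$ is isomorphic to a full matrix algebra, and each $x_j$ either belongs to $\langle\fa\rangle$ or commutes with it.
\end{lemma}

\begin{proof}
Write $\mathcal A:=\langle\fa\rangle$ and $x:=x_j$. The algebra $\mathcal A$ is stable under brackets with $\fg$. By \eqref{eq:square},
\[
2x[x,u]=[x^2,u]+[x,[x,u]]\in\mathcal A\qquad\text{for }u\in\mathcal A .
\]
Let $I$ be the span of $[x,\mathcal A]\mathcal A$. It is a two-sided ideal of $\mathcal A$ by the Leibniz rule, and we have just shown that
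\begin{equation}\label{eq:xI}
xI\subseteq\mathcal A .
\end{equation}

Let $V^0$ be the sum of all finite-dimensional simple $\mathcal A$-submodules of $V$. It is non-zero by hypothesis. Let $W$ be one of these submodules. If $IW=W$, then $xW\subseteq W$ by \eqref{eq:xI}. Otherwise $IW=0$, so $x:W\to V$ is $\mathcal A$-linear and $xW$ is simple or zero. In both cases $xW\subseteq V^0$.

Next, an element $a\in\fa$ maps each $V_\nu$ into some $V_{\nu'}$, so the expansion
\[
e^{-tL}ae^{tL}=\sum_{k\ge0}\frac{(-t)^k}{k!}(\ad L)^ka
\]
converges on $V_\nu$. All its terms lie in $\fa$. Hence, for every $t\in\R$, $e^{tL}$ maps finite-dimensional $\mathcal A$-submodules to $\mathcal A$-submodules, and therefore simple ones to simple ones. So $V^0$ is stable under $L$ as well as under every $x_j$. Lemma~\ref{lem:rep} gives $V^0=V$, which means that $V$ is a semisimple $\mathcal A$-module.

For $g\in\fg$ and a simple submodule $W$, the map $W\to V/W$, $w\mapsto gw+W$, is $\mathcal A$-linear. All composition factors of $W+gW$ are thus isomorphic to $W$. The isotypic components of $V$ are therefore stable under $\fg$, and by Lemma~\ref{lem:rep} there is only one. So $\mathcal A$ acts faithfully on $W$, and Burnside's theorem gives $\mathcal A\cong\operatorname{End}(W)$.

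This algebra is simple, so $I=0$ or $I=\mathcal A$. In the first case $x$ commutes with $\mathcal A$. In the second, $x\in\mathcal A$ by \eqref{eq:xI}.
\end{proof}

\begin{prop}\label{prop:dichotomy}
The coordinates can be partitioned into sets $G$ and $D$ with the following properties.
\begin{enumerate}
\item[(a)] The algebra $\mathcal A_D:=\langle\sum_{k\in D}\ii_k\rangle$ is finite-dimensional.
\item[(b)] For $j\in G$, every coordinate $k$ and all $s,t\in\R$, the commutator $[x_j(t),x_k(s)]$ is a scalar. It is zero if $k\in D$.
\end{enumerate}
\end{prop}

\begin{proof}
By Lemmas~\ref{lem:symbol} and~\ref{lem:matrix}, $\mathcal A_j:=\langle\fc_j\rangle$ is a full matrix algebra. Let $D:=\{k: x_k\in\mathcal A_k\}$ and let $G$ be its complement. For $k\in D$ we have $\ii_k\subseteq\mathcal A_k$, since $\mathcal A_k$ is stable under brackets with $\fg$. The same stability gives $\mathcal A_k\mathcal A_l=\mathcal A_l\mathcal A_k$. Hence $\mathcal A_D$ is the product of the $\mathcal A_k$ with $k\in D$, which proves (a).

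Let $j\in G$. By Lemma~\ref{lem:matrix}, $x_j$ commutes with $\fc_j$. The centraliser of an ideal is an ideal, so all of $\ii_j$ commutes with $\fc_j$. In particular, the matrix algebra $\mathcal A_j$ is commutative and equals $\CC1$. The ideal $\fh:=\ii_j+\CC1$ thus satisfies $[\fh,\fh]\subseteq\CC1$.

Let $\fz$ be the centre of $\fh$, an abelian ideal of $\fg$. We first show that the space $\fn$ of nilpotent operators in $\fz$ is zero. If $b\in\fn$ with $b^n=0$ and $g\in\fg$, then
\[
0=(\ad g)^n(b^n)\in n!\,[g,b]^n+b\langle\fz\rangle,
\]
so $[g,b]$ is nilpotent. Hence $\fn$ is an ideal. By Lemma~\ref{lem:lie}, there are $b_1,\dots,b_r\in\fn$ such that the $b_iv$ span $\fn v$. By commutativity, every element of $\fn$ acts on $\langle\fn\rangle v$ as a linear combination of the nilpotent operators $b_i$. So $\langle\fn\rangle v$ is finite-dimensional. By Lemma~\ref{lem:matrix}, the commutative algebra $\langle\fn\rangle$ equals $\CC1$, and $\fn=0$.

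Now let $x=x_k$ for any $k$, and let $a\in\fh$. Put $b:=[x,a]\in\fh$ and $\gamma:=[b,a]\in\CC$. We show that $b$ is a scalar. By \eqref{eq:square}, $xb+bx\in\fh$. Its bracket with $a$ is $2(b^2+\gamma x)$, which must be a scalar. Bracketing with $a$ once more gives $6\gamma b=0$, and so $\gamma=0$. Therefore $b^2=\beta$ for some $\beta\in\CC$. For $a'\in\fh$ we get $0=[b^2,a']=2[b,a']b$, so $b\in\fz$.

If $\beta=0$, then $b\in\fn=0$. If $\beta\ne0$, then $b$ is invertible, and $0=[g,b^2]=2b[g,b]$ shows that $b$ commutes with every $g\in\fg$. Since $b^2=\beta$, the operator $b$ has a non-zero eigenspace, and this eigenspace is $V$ by Lemma~\ref{lem:rep}. In both cases $b$ is a scalar.

The set $\{g\in\fg:[g,\fh]\subseteq\CC1\}$ is an ideal, and it contains every $x_k$. Hence $[\ii_j,\ii_k]\subseteq\CC1$ for all $k$. If $k\in D$, every $u\in\ii_k$ has a minimal polynomial $q$. For $a\in\ii_j$ we get $0=[q(u),a]=[u,a]q'(u)$, so $[u,a]=0$. Expanding $x_j(t)$ and $x_k(s)$ in powers of $\ad L$ on each $V_\nu$ now gives (b).
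\end{proof}

\subsection{Proof of the classification}\label{sec:proof}

We use one standard fact from stochastic realisation theory. A centred stationary Gaussian process with a rational spectral density matrix has the law of a process $CS$ as in Definition~\ref{def:KW}. This follows from the factorisation of rational matrices that are non-negative on the frequency axis \cite{Youla}; see also \cite{LP}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that $\mathrm R(d)$ implies (i). By Lemma~\ref{lem:rank}, this proves both that (iv) implies (i) and the last sentence of the theorem. Let $G$ and $D$ be as in Proposition~\ref{prop:dichotomy}.

\emph{Step 1: the coordinates in $D$.}
For $k\in D$, there is a non-zero polynomial $q$ with $q(x_k)=0$. By \eqref{eq:moments}, $\E[|q(X_{0,k})|^2]=0$. Hence $X_0^D$ takes values in a finite set $E$.

Let $W$ be the real space of all $[P]$, where $P\in\mathcal P_-$ is a real polynomial in the coordinates in $D$. The space $\mathcal A_Dv$ is stable under $L$ and under $x_k$ for $k\in D$, so it contains $W$. Thus $W$ is finite-dimensional. Let $Q$ be the restriction of $L$ to $W$. Let $\Pi_z$ be multiplication by $\mathbf 1_{\{X_0^D=z\}}$, which is a polynomial in $X^D_0$. With $\pi=v$ and $\lambda=v^*$, formula \eqref{eq:moments} becomes \eqref{eq:finite rank}. So $X^D$ has finite rank.

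\emph{Step 2: the seasonal component.}
For $t\ge0$, the function $\E[X_{t,j}X_{0,k}]=v^*(x_je^{tL}x_kv)$ is a bounded exponential polynomial. It is therefore the sum of a trigonometric polynomial and an exponentially decaying exponential polynomial. So the spectral measure of $X^G$, taken without centring, consists of finitely many atoms and a rational density. Write correspondingly $X^G=U+Z$, where
\[
U_t=\sum_\omega\zeta_\omega e^{\im\omega t},\qquad \zeta_\omega=\lim_{s\to\infty}\frac1s\int_0^se^{-\im\omega t}X_t^G\,dt .
\]
The limit holds in $L^2$, and hence in every $L^q$ with $q<\infty$ by Assumption~\ref{ass:2}. Since $\zeta_\omega\circ\vartheta_t=e^{\im\omega t}\zeta_\omega$, ergodicity shows that $|\zeta_\omega|$ is constant. So $U$ has the form required in Definition~\ref{def:KW}. The process $Z$ is centred, is uncorrelated with $U$ and has a rational spectral density.

\emph{Step 3: $Z$ is Gaussian and independent of $(U,X^D)$.}
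Let $\mathcal S$ be the set of all $F\in L^2$ such that $\E[FX_{s,k}]=0$ for all $s$ and all $k\in D$, and
\begin{equation}\label{eq:stein}
\E[F\xi_1\cdots\xi_n]=\sum_{i=1}^n\E[F\xi_i]\;\E\Big[\prod_{l\ne i}\xi_l\Big]
\end{equation}
for all $n\ge0$ and all $\xi_i=X_{s_i,k_i}$. This is a closed linear subspace of $L^2$.

Let $q(z)=\sum_rq_rz^r$ be the characteristic polynomial of $e^{-L}$ on $V_1$. Fix $j\in G$ and put $F_t:=\sum_rq_rX_{t+r,j}$. We claim that $F_t\in\mathcal S$. Write each $\E[X_{t+r,j}\xi_1\cdots\xi_n]$ in the form \eqref{eq:moments}, and commute $x_j(t+r)$ to the right until it acts on $v$. The terms in which it acts on $v$ cancel in the sum over $r$, because
\[
\sum_rq_rx_j(t+r)v=e^{-tL}q(e^{-L})x_jv=0 .
\]
The commutators are scalars by Proposition~\ref{prop:dichotomy}. What remains is
\[
\E[F_t\xi_1\cdots\xi_n]=\sum_{i=1}^n\gamma(s_i,k_i)\,\E\Big[\prod_{l\ne i}\xi_l\Big],\qquad\gamma(s,k):=\sum_{r:\,t+r\ge s}q_r\,[x_j(t+r),x_k(s)] .
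\]
The case $n=1$ gives $\gamma(s,k)=\E[F_tX_{s,k}]$, and $\gamma(s,k)=0$ for $k\in D$. This proves the claim.

In the spectral representation of $X_{\cdot,j}$, the variable $F_t$ corresponds to the function $e^{\im\omega t}q(e^{\im\omega})$. A function orthogonal to all of these vanishes almost everywhere outside the countable zero set of $q(e^{\im\omega})$. It is therefore carried by the atoms and is orthogonal to $Z_{t,j}$. So $Z_{t,j}$ lies in the closed span of the $F_s$, and $Z_{t,j}\in\mathcal S$.

By multilinearity and the $L^q$-convergence in Step~2, identity \eqref{eq:stein} with $F=Z_{t,j}$ also holds when each $\xi_i$ is a value of a coordinate of $Z$, $U$ or $X^D$. In the last two cases $\E[F\xi_i]=0$. By induction on the degree in $Z$, the mixed moments of $(Z,U,X^D)$ are those of a centred Gaussian process with the covariance of $Z$ that is independent of $(U,X^D)$. Since $U$ and $X^D$ are bounded, these moments determine the law.

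\emph{Step 4: $U$ and $X^D$ are independent.}
Let $\chi$ be a monomial in the entries of the $\zeta_\omega$ and their conjugates. Then $\chi\circ\vartheta_t=e^{\im\omega' t}\chi$ for some $\omega'$. As the $\zeta_\omega$ are bounded, it suffices to show that $\chi':=\E[\chi\mid X^D]$ is constant. For $\omega'=0$ this is ergodicity.

Suppose that $\omega'\ne0$ and $\chi'\ne0$. The powers of $\chi'$ are then non-zero eigenfunctions of the shift with frequencies $n\omega'$. Cylinder functions of $X^D$ are dense in $L^2(\sigma(X^D))$. So for each $n$, some cylinder function $P$ has a spectral atom at $n\omega'$. By \eqref{eq:finite rank}, however, $\E[\bar P\,(P\circ\vartheta_t)]$ is a linear combination of entries of $e^{tQ}$ for large $t$. Every $\im n\omega'$ would thus be an eigenvalue of $Q$, which is impossible. This completes the proof of (i).

\emph{Step 5: (i) implies (ii).}
The formulas are classical \cite{Kalman,Wonham,Makowski}. By independence, the two groups of coordinates can be treated separately. Simultaneous observations are processed one coordinate at a time.

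For $X^D$, start at $H_0=\pi$ and let $\dot H=QH$. An observation $y$ of coordinate $k$ replaces $H$ by $\sum_z\ell(y,z_k)\Pi_zH$. By \eqref{eq:forecast} and \eqref{eq:finite rank}, $\lambda^\top H>0$ and
\[
\hat X^D=\sum_zz\,\frac{\lambda^\top\Pi_zH}{\lambda^\top H}.
\]

For $X^G$, we use a state $(\mu,\Gamma,\Sigma,\alpha,\beta)$ with the following meaning. Given the observations and $\eta_t$, the vector $S_t$ is Gaussian with mean $\mu+\Gamma\eta_t$ and covariance $\Sigma$. The likelihood of $\eta_t=\eta$ is proportional to $\exp(\alpha^\top\eta-\eta^\top\beta\eta/2)$. Initially, $\Sigma$ is the stationary covariance and the other entries are zero. Between observations,
\[
\dot\mu=A\mu,\quad\dot\Gamma=A\Gamma-\Gamma\Omega,\quad\dot\Sigma=A\Sigma+\Sigma A^\top+BB^\top,\quad\dot\alpha=\Omega\alpha,\quad\dot\beta=\Omega\beta-\beta\Omega .
\]
Suppose that the coordinate $c^\top S_t+c'^\top\eta_t$ is observed with value $y$. Put $s=1+c^\top\Sigma c$, $K=\Sigma c/s$, $r=y-c^\top\mu$ and $w=c'+\Gamma^\top c$. The new state is
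\[
\big(\mu+Kr,\ \ \Gamma-Kw^\top,\ \ \Sigma-sKK^\top,\ \ \alpha+rw/s,\ \ \beta+ww^\top/s\big).
\]
The output is $C\mu+(C\Gamma+C')\hat\eta$, where $\hat\eta$ is the mean of the law of $\eta_0$ reweighted by the likelihood. It is analytic in the state, since $\eta_0$ is bounded.

\emph{Step 6: the remaining implications.}
Given (ii), approximate $f,\rho,g$ by networks, locally uniformly on their domains, and give weight zero to the further inputs. For a fixed pattern and a compact set of $(t,y)$, the exact states form a compact set. Gronwall's inequality and induction over the jumps give (iii). Finally, (iii) implies (iv) by the discussion after Definition~\ref{def:memory}.
\end{proof}

\begin{rem}\label{rem:metric}
The guarantees in \cite{KNT} concern the mean error just before random observation times. Suppose that the times form a Poisson process on $(0,\infty)$ and that the masks are i.i.d.\ with full support. Consider forecasters whose outputs are equicontinuous on compact sets of times and values, for each sequence of masks. For them, convergence of the mean error before each observation implies convergence in our sense, because $\hat X$ is continuous and the observation law has full support. Theorem~\ref{thm:main} therefore applies to such sequences. Some regularity is needed for this conclusion, since a sufficiently steep continuous function can encode many rounded values in one real number with high probability.
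\end{rem}

\subsection{Non-stationary signals}

The theorem also applies to signals that are started away from equilibrium.

\begin{cor}\label{cor:limit}
Let $\tilde X$ be an integrable process on $[0,\infty)$ whose optimal forecast is a limit of forecasters with memory $d$. Suppose that, along some sequence $s_n\to\infty$, the finite-dimensional distributions of $\tilde X_{s_n+\cdot}$ converge to those of a process $X$ satisfying Assumptions~\ref{ass:1} and~\ref{ass:2}. Then $X$ is a Kalman--Wonham process.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:rank}, $\tilde X$ satisfies $\mathrm R(d)$. The matrix entries in this condition are expectations of bounded continuous functions of finitely many values of the process. Hence $\mathrm R(d)$ passes to $X$, and Steps~1--4 above apply.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Signals with continuous paths}

A process with continuous paths and finitely many values is constant in time. Theorem~\ref{thm:main} therefore contains a converse to the Kalman filter.

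\begin{cor}\label{cor:continuous}
Let $X$ be stationary and mixing, with continuous paths and finite moments of all orders. Its optimal forecast is a limit of forecasters with fixed memory if and only if $X$ is Gaussian and $X-\E[X_0]$ has a rational spectral density.
\end{cor}

Each of the following signals thus requires unbounded memory.
\begin{itemize}
\item The stationary variance process of the Heston model, which is not Gaussian. By Corollary~\ref{cor:limit}, the same holds when it starts from a fixed point.
\item The cubic sensor $X=S^3$, where $S$ is a scalar stationary Ornstein--Uhlenbeck process. This is an analogue of \cite{HMS} for irregular observations.
\item The fractional Ornstein--Uhlenbeck process with Hurst index different from $1/2$, and the time-lagged pair $(S_t,S_{t-1})$. Both are Gaussian, but their spectral densities are not rational.
\item Every bounded continuous observable of a continuous mixing flow, unless it is almost surely constant. For such chaotic systems, a finite-dimensional phase space does not give a finite-dimensional forecaster once the observations are noisy.
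\end{itemize}

\subsection{Signals with jumps}

A scalar Kalman--Wonham process either takes finitely many values or has continuous paths. This excludes Ornstein--Uhlenbeck processes driven by a L\'evy process with jumps and finite moments, and the length of a stable $M/M/1$ queue. It also excludes the sum of a scalar Gaussian Ornstein--Uhlenbeck process and an independent irreducible two-state chain, although each summand has a finite-dimensional filter.

\subsection{The role of the assumptions}

The classification changes if any of the following features is dropped.
\begin{itemize}
\item \emph{Irregular times.} Observed only at the integers, the signal $(W_t-W_{t-1})^3$ gives independent samples, and the last observation is a sufficient memory.
\item \emph{Incomplete observations.} Rotate a pair consisting of an Ornstein--Uhlenbeck process and an independent two-state chain by $45$ degrees. With complete observations the rotation can be undone, so the filter is finite-dimensional. With arbitrary masks it is not. For $d_X=1$, masks play no role.
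\item \emph{Noise.} A Markov process that is observed completely and exactly needs only its last observation.
\item \emph{Ergodicity.} A mixture of two Ornstein--Uhlenbeck laws is forecast by two Kalman filters and one likelihood ratio.
\end{itemize}
We do not know whether the moment condition in Assumption~\ref{ass:2} can be removed.

\section{Conclusion}

We classified the stationary ergodic signals with finite moments whose optimal forecast from irregular, incomplete observations in Gaussian noise needs only a state of fixed dimension. They are the signals handled by the Kalman and Wonham recursions. Whenever any continuous statistic of fixed dimension suffices, an analytic jump ODE suffices too, so nothing is lost by restricting to that architecture. For all other signals, locally uniform convergence of PD-NJ-ODEs requires the latent dimension or the signature level to be unbounded. The rate at which the error decreases with the dimension remains open, as does the classification for non-Gaussian noise.

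\begin{thebibliography}{99}\small

\bibitem{AHKT} W.~Andersson, J.~Heiss, F.~Krach and J.~Teichmann. Extending path-dependent NJ-ODEs to noisy observations and a dependent observation framework. \emph{Trans. Mach. Learn. Res.}, 2024.

\bibitem{Benes} V.~E.~Bene\v{s}. Exact finite-dimensional filters for certain diffusions with nonlinear drift. \emph{Stochastics} 5, 1981.

\bibitem{Blattner} R.~J.~Blattner. Induced and produced representations of Lie algebras. \emph{Trans. Amer. Math. Soc.} 144, 1969.

\bibitem{Brockett} R.~W.~Brockett. Nonlinear control theory and differential geometry. In \emph{Proceedings of the International Congress of Mathematicians (Warsaw, 1983)}, 1984.

\bibitem{BC} R.~W.~Brockett and J.~M.~C.~Clark. The geometry of the conditional density equation. In \emph{Analysis and Optimisation of Stochastic Systems}, Academic Press, 1980.

\bibitem{CMM} M.~Chaleyat-Maurel and D.~Michel. Des r\'esultats de non existence de filtre de dimension finie. \emph{Stochastics} 13, 1984.

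\bibitem{CKT} C.~Cuchiero, M.~Keller-Ressel and J.~Teichmann. Polynomial processes and their applications to mathematical finance. \emph{Finance Stoch.} 16, 2012.

\bibitem{Daum} F.~E.~Daum. Exact finite-dimensional nonlinear filters. \emph{IEEE Trans. Automat. Control} 31, 1986.

\bibitem{DHM} R.~DeVore, R.~Howard and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.} 63, 1989.

\bibitem{Efron} B.~Efron. Tweedie's formula and selection bias. \emph{J. Amer. Statist. Assoc.} 106, 2011.

\bibitem{FR} M.~Ferrante and W.~J.~Runggaldier. On necessary conditions for the existence of finite-dimensional filters in discrete time. \emph{Systems Control Lett.} 14, 1990.

\bibitem{FT} D.~Filipovi\'c and J.~Teichmann. Existence of invariant manifolds for stochastic equations in infinite dimension. \emph{J. Funct. Anal.} 197, 2003.

\bibitem{Fliess} M.~Fliess. R\'ealisation locale des syst\`emes non lin\'eaires, alg\`ebres de Lie filtr\'ees transitives et s\'eries g\'en\'eratrices non commutatives. \emph{Invent. Math.} 71, 1983.

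\bibitem{HMS} M.~Hazewinkel, S.~I.~Marcus and H.~J.~Sussmann. Nonexistence of finite-dimensional filters for conditional statistics of the cubic sensor problem. \emph{Systems Control Lett.} 3, 1983.

\bibitem{HKST} J.~Heiss, F.~Krach, T.~Schmidt and F.~B.~Tambe-Ndonfack. Nonparametric filtering, estimation and classification using neural jump ODEs. arXiv:2412.03271, 2024.

\bibitem{Heller} A.~Heller. On stochastic processes derived from Markov chains. \emph{Ann. Math. Statist.} 36, 1965.

\bibitem{HKT} C.~Herrera, F.~Krach and J.~Teichmann. Neural jump ordinary differential equations: consistent continuous-time prediction and filtering. \emph{ICLR}, 2021.

\bibitem{Kalman} R.~E.~Kalman. A new approach to linear filtering and prediction problems. \emph{J. Basic Eng.} 82, 1960.

\bibitem{KLT} F.~Krach, O.~L\"othgren and J.~Teichmann. Operator neural jump ODEs: $L^2$-optimal prediction in function spaces. arXiv:2607.23110, 2026.

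\bibitem{KNT} F.~Krach, M.~N\"ubel and J.~Teichmann. Optimal estimation of generic dynamics by path-dependent neural jump ODEs. \emph{Stochastic Process. Appl.}, 2026. arXiv:2206.14284.

\bibitem{LP} A.~Lindquist and G.~Picci. \emph{Linear Stochastic Systems}. Springer, 2015.

\bibitem{Makowski} A.~M.~Makowski. Filtering formulae for partially observed linear systems with non-Gaussian initial conditions. \emph{Stochastics} 16, 1986.

\bibitem{Mitter} S.~K.~Mitter. On the analogy between mathematical problems of non-linear filtering and quantum physics. \emph{Ricerche Automat.} 10, 1979.

\bibitem{Sawitzki} G.~Sawitzki. Finite dimensional filter systems in discrete time. \emph{Stochastics} 5, 1981.

\bibitem{ST} T.~Schmidt and F.~B.~Tambe-Ndonfack. Nonlinear filtering with stochastic discontinuities. arXiv:2605.12142, 2026.

\bibitem{Wonham} W.~M.~Wonham. Some applications of stochastic differential equations to optimal nonlinear filtering. \emph{SIAM J. Control} 2, 1965.

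\bibitem{YH} S.~S.-T.~Yau and G.-Q.~Hu. Classification of finite-dimensional estimation algebras of maximal rank with arbitrary state-space dimension and Mitter conjecture. \emph{Internat. J. Control} 78, 2005.

\bibitem{Youla} D.~C.~Youla. On the factorization of rational matrices. \emph{IRE Trans. Inform. Theory} 7, 1961.

\end{thebibliography}
\end{document}
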